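# On the Risk of Kernel Estimates with Polynomial Bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the density estimate on $\mathbb R^d$ with uniform kernel whose $j$-th bandwidth is a polynomial in the $j$-th coordinate, of degree at most $k$ and positive on the real line. Biau and Devroye selected the coefficients from $n$ observations so that the expected $L_1$ error is at most a constant times that of the best choice, plus a remainder of order $\sqrt{(k+1)^d\log n/n}$. We replace $(k+1)^d$ by $(k+1)d$. For fixed $d$ and $\gamma>0$, and $n^\gamma\le k\le n^{1-\gamma}$, we prove that no estimate has a remainder of smaller order, so that even the logarithm is necessary. For fixed $k$ and $d$ and large $n$, we prove that the best choice has error at least $c(\log n)^d/\sqrt n$ at every density, and we construct a density at which quadratic bandwidths attain this order. Hence, for fixed $k$ and $d$, the remainder can be deleted: the bandwidths can be tuned within a factor $3+o(1)$, uniformly over all densities.

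**Keywords and phrases.** Multivariate density estimation, variable kernel estimate, bandwidth selection, oracle inequality, universal lower bound.

**Mathematics Subject Classifications:** Primary 62G07.

## §1. Introduction

A *polynomial bandwidth* of degree $k$ is a vector $\theta=(h_1,\dots,h_d)$ of polynomials of degree at most $k$, each positive on $\mathbb R$. Let $\Omega_k$ be the set of these vectors. Given an i.i.d. sample $X_1,\dots,X_n$ from a density $f$ on $\mathbb R^d$, define

$$f_{n,\theta}(x)=\frac1{n\tilde h(x)}\sum_{i=1}^n\prod_{j=1}^d 1_{[|X_{ij}-x_j|\le h_j(x_j)/2]},\qquad \tilde h(x)=\prod_{j=1}^dh_j(x_j).$$

Biau and Devroye (2003) proposed such estimates after showing that affine bandwidths are minimax optimal for block decreasing densities. (Affine bandwidths, which change sign, are added in section 5.) The purpose of this paper is to find out how accurate these estimates can be, and what it costs to choose $\theta$ from the data.

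The *oracle risk* is

$$\mathcal O_{n,k}(f)=\inf_{\theta\in\Omega_k}\mathbb E\Big\{\int|f_{n,\theta}-f|\Big\},$$

where the integral is over $\mathbb R^d$. The *optimal remainder* for a factor $a$ is

$$\Delta_{n,k}(a)=\inf_{g_n}\sup_f\Big[\mathbb E\Big\{\int|g_n-f|\Big\}-a\,\mathcal O_{n,k}(f)\Big],$$

where $g_n$ ranges over all estimates and $f$ over all densities. For $k\ge1$ and densities on the positive orthant, theorem 4 of Biau and Devroye provides a universal factor and a remainder of order $\sqrt{(k+1)^d\log n/n}$. Later work has pursued the shape constraint (Gao and Wellner (2007), Kim, Kur, and Guntuboyina (2024)). We know of no improvement of this remainder, and of no lower bound for it.

Two extreme cases are understood on the line. With a constant bandwidth and a nonnegative kernel, the error is at least of order $n^{-2/5}$ (Devroye and Penrod (1984)), so the remainder of the combinatorial method of Devroye and Lugosi (1997, 2001) is negligible. An arbitrary bandwidth function, on the other hand, can cancel the bias at a point (Hazelton (1998), Sain and Scott (2002)). Devroye and Lugosi (2000) showed that no data-based bandwidth stays within a constant factor of the best such function. Neither result determines what happens for polynomials of a given degree.

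In section 2, we prove that $\Delta_{n,k}(a)$ is at least of order $\sqrt{kd\log n/n}$ when $a,d,\gamma$ are fixed and $n^\gamma\le k\le n^{1-\gamma}$. In section 3, we give a matching upper bound for $a\ge26$. In section 4, we fix $k$ and $d$ and prove that $\mathcal O_{n,k}(f)\ge c(\log n)^d/\sqrt n$ for all $f$ and large $n$. In section 5, we show that this order is attained for $k=2$, and that $\Delta_{n,k}(a)\le0$ for fixed $k,d$, every $a>3$, and large $n$.

Throughout, $\lambda$ is Lebesgue measure, and the positive constants $c,C$ may change from line to line.

## §2. A lower bound for the remainder

**Theorem 1.** *There is a universal $c>0$ with the following property. Let $0<\gamma\le1/2$, $n\ge n_0(d,\gamma)$ and $n^\gamma\le k\le n^{1-\gamma}$. Then there is a finite class $\mathcal F$ of densities on $[0,32]^d$ such that*

$$\max_{f\in\mathcal F}\mathcal O_{n,k}(f)\le n^{-\gamma/100}\sqrt{\frac kn},\qquad \inf_{g_n}\max_{f\in\mathcal F}\mathbb E\Big\{\int|g_n-f|\Big\}\ge c\sqrt{\frac{\gamma kd\log n}{n}}.$$

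We start from a density that is affine on a long interval, where many windows are unbiased, and add a ripple of frequency $\Lambda$. A window whose right endpoint $r(x)$ lies in the ripple picks up a multiple of $\sin(\Lambda r(x))$. As with the sine family in Vapnik–Chervonenkis theory, each coefficient of $r$ then carries about $\log\Lambda$ bits.

In this section $c,C$ are universal, $\Lambda=n^{\gamma/8}$, and $n$ is large. Write $A_sg(x)=(2s)^{-1}\int_{x-s}^{x+s}g$.

**Lemma 1.** *There are an even Lipschitz density $f_0$, positive exactly on $(-16,16)$, and an even $C^\infty$ function $s_0$ on that interval, such that $b(x,s)=A_sf_0(x)-f_0(x)$ and $s_0$ satisfy:*

1. *$b(x,s)=0$ for $0<s\le|x|\le7$.*
2. *$s_0(x)=x^2$ near $0$, $0<s_0(x)\le x$ on $(0,7]$, $s_0\le1$ on $[0,5]$, and $s_0(x)=x$ on $[6,7]$.*
3. *For $7<|x|<16$, $b$ is smooth near $(x,s_0(x))$, and $b=0$, $\partial_sb<0$ at that point.*
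4. *Just to the left of $16$, $f_0$ is a multiple of $e^{-1/(16-x)}$ and $s_0=1/(2f_0)$.*

**Proof.** Let $E(y)=e^{-2/(y-14)}1_{[y>14]}$. Take a smooth density $w$ with mean $15$, positive exactly on $(14,16)$, equal to $E'''$ near $14$ and to the second derivative of $e^{-1/(16-y)}$ just to the left of $16$. Set

$$\phi(x)=\int(y-x)_+w(y)\,dy,\qquad\Phi(x)=\int_0^x\phi,\qquad f_0(x)=\phi(|x|)/Z,$$

where $Z$ normalizes $f_0$. The function $\phi$ is convex and nonincreasing, and equals $15-x$ on $[0,14]$. This gives item 1.

For $0<x<16$, $v\ge0$ and $s=x+v$,

$$2Zs\,b(x,s)=\Phi(v)+\Phi(2x+v)-2(x+v)\phi(x).$$

The right side is concave in $v$ and tends to $-\infty$. If $x>7$, it is positive at $v=0$ by Jensen's inequality. It therefore has a unique zero $v(x)>0$, at which its derivative is negative. Put $s_0(x)=x+v(x)$. This function is smooth on $(7,16)$ and satisfies items 3 and 4, the latter because the window eventually covers the support.

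Near $(x,v)=(7,0)$, the right side equals $E(2x+v)-v^2$. Since $\sqrt E$ is smooth and flat at $14$, the equation $v=\sqrt{E(2x+v)}$ has a smooth local solution, which is zero for $x\le7$ and positive for $x>7$. Thus $s_0$ joins the identity smoothly at $7$. Extend it in any way compatible with item 2. □

**Lemma 2.** *Let $1\le K\le n$. There is a set $\mathcal P$ of at least $\Lambda^{K/200}$ trigonometric polynomials of period one and degree at most $2K$, with values in $[8,9]$, such that the functions*

$$u_r(x)=\frac{\sin(\Lambda r(x))}{2(r(x)-x)},\qquad x\in[5,6],\quad r\in\mathcal P,$$

*satisfy $|\int_Ju_r|\le C\Lambda^{-1/8}$ for all intervals $J\subset[5,6]$, and $\int_5^6|u_r-u_{\bar r}|\ge1/30$ for $r\ne\bar r$.*

**Proof.** For a trigonometric polynomial $R$ of degree at most $2K$, let

$$\sigma(R)=\lambda\{x\in[5,6]:|R'(x)|\le K\Lambda^{-1/2}\}.$$

The rest of $[5,6]$ splits into at most $CK$ intervals on which $R'$ is monotone. If $|a|\le1$ and $a$ has total variation at most $CK$, integration by parts on each of them gives

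$$\Big|\int_Ja\,e^{i\Lambda R}\Big|\le\|a\|_\infty\,\sigma(R)+C\Lambda^{-1/2}.\tag{1}$$

With independent standard normal coefficients, define

$$G(x)=K^{-1/2}\sum_{j=K+1}^{2K}(\zeta_j\cos2\pi jx+\zeta_j'\sin2\pi jx).$$

Let $r$ have average $17/2$ and derivative $K\Lambda^{-1/4}G$. Each $r(x)$ has variance at most $\Lambda^{-1/2}$. By Bernstein's inequality, $\|r-17/2\|_\infty$ is at most twice the maximum over a grid of $CK$ points. Also, $\mathbb E\sigma(r)\le\Lambda^{-1/4}$. Hence, with probability tending to one,

$$8\le r\le9,\qquad\sigma(r)\le\Lambda^{-1/8}.\tag{2}$$

For each $x$, the variables $G(x+i/K)$, $0\le i<K$, are independent standard normals. If $\bar r$ is an independent copy of $r$, then $K\sigma(r\pm\bar r)$ is therefore an average over $x$ of binomial $(K,p)$ variables, with $p\le\Lambda^{-1/4}$. Jensen's inequality yields $\mathbb E\Lambda^{K\sigma(r\pm\bar r)/4}\le2^K$, so

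$$\mathbb P\{\sigma(r\pm\bar r)>1/12\}\le2^K\Lambda^{-K/48}.$$

Draw $\lceil\Lambda^{K/150}\rceil$ copies. With positive probability, all pairs satisfy $\sigma(r\pm\bar r)\le1/12$ and at least half of the copies satisfy (2). The latter form $\mathcal P$.

The first assertion follows from (1) and (2), since $|r'|\le CK$. For the second, use $2\le r(x)-x\le4$, write products of sines as differences of cosines, and apply (1) to $2r$ and $r\pm\bar r$:

$$\int_5^6(u_r-u_{\bar r})\sin(\Lambda r)\ge\frac1{16}-2\cdot\frac18\cdot\frac1{12}-o(1)\ge\frac1{30}.\qquad\square$$

**Proof of theorem 1.** Take $K=\lfloor c_1k\rfloor$ and $\delta=c_2\sqrt{K\log\Lambda/n}$, where $c_1,c_2$ are small universal constants. Note that $\delta\Lambda^2\le\Lambda^{-1}$. Fix a smooth $\psi$ with compact support in $(7,10)$ and $\psi=1$ on $[8,9]$. For $r\in\mathcal P$, define

$$\Psi(y)=\psi(y)\sin\Lambda y,\qquad v_r=\Big(u_r-\int_5^6u_r\Big)1_{[5,6]},\qquad f_*=f_0+\delta\Psi',\qquad f_r=f_*+\delta v_r.$$

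Both $f_*$ and $f_r$ are densities bounded by $C$.

*A smooth window with small bias.* We have

$$A_sf_r(x)-f_r(x)=b(x,s)+\delta e(x,s)+\delta A_sv_r(x)-\delta v_r(x),\tag{3}$$

where

$$e(x,s)=\frac{\Psi(x+s)-\Psi(x-s)}{2s}-\Psi'(x).$$

We obtain a half-width $s(x)$ by changing $s_0$ in three disjoint regions.

First, on $7<|x|<16$, the function $e(x,s_0(x))$ vanishes off a compact set that does not depend on $n$. On this set take

$$s=s_0-\delta\,e(x,s_0)/\partial_sb(x,s_0).$$

Since $|e|$ and $|\partial_se|$ are at most $C\Lambda$ there, Taylor's formula gives $|b+\delta e|\le C\delta^2\Lambda^2$ at $(x,s(x))$.

Second, for a small fixed $\eta$ and $|x|\ge16-\eta$, take $s=1/(2f_0+2\omega/n)$. Here $\omega$ is a fixed smooth cutoff that rises from $0$ at $|x|=16-\eta$ to $1$ at $|x|=16-\eta/2$. These windows cover $[-16,16]$, so the bias is at most $1/n$.

Third, let $0\le\chi\le1$ be smooth, equal to one on $[5,6]$ and supported within $1/\Lambda$ of that interval, with $j$-th derivative bounded by $C_j\Lambda^j$. On its support take

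$$s=(1-\chi)s_0+\chi\cdot(r-x).$$

Then $c\le s\le x$, so $b=0$ and $|e|\le C$. On $[5,6]$ we have $e(x,s(x))=u_r(x)$, which cancels $v_r$ in (3) up to $C\Lambda^{-1/8}$.

At all other points, $b=e=0$. Finally, $|A_sv_r|\le C\Lambda^{-1/8}$ by lemma 2, because every window that meets $[5,6]$ has length at least $c$. Altogether,

$$\int_{-16}^{16}|A_{s(x)}f_r(x)-f_r(x)|\,dx\le C\delta\Lambda^{-1/8}+C/n.\tag{4}$$

*A polynomial window.* On $[-32,32]$, write $s=s_1+\chi r$. For each fixed $j$, the $C^j$ norms of $s_1$ and $\chi$ are at most $C_jn^2\Lambda^j$. Near $\pm16$, this follows from $|f_0^{(i)}|\le C_jf_0^{1-1/j}$ for $i\le j$. Since $K/\Lambda\ge n^{\gamma/2}$, Jackson's theorem with $j=j(\gamma)$ large approximates both functions within $n^{-3}$ by polynomials of degree $K$.

As $|r^{(j)}|\le(4\pi K)^j$ for $j\ge1$, a Taylor polynomial of degree $CK$ approximates $r$ within $2^{-K}$ on $[-32,32]$. We thus have a polynomial $p$ of degree at most $N=CK$ with $|p-s|\le n^{-2}$ on that interval. Put

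$$h(x)/2=p(x)+2n^{-2}+(x/24)^{4N}.$$

Its degree is at most $k$ if $c_1$ is small. It has the following properties.

- On $|x|\le16$, we have $n^{-2}\le h/2-s\le4n^{-2}$ and $s\ge cx^2$.
- On $16\le|x|\le32$, we have $h\ge n$.
- On $|x|\ge32$, Chebyshev's growth bound gives $|p|\le Cn(|x|/16)^N$, while $(x/24)^4\ge\frac32|x|/16$. So $h\ge(x/24)^{4N}$.

In particular, $h>0$ on $\mathbb R$ and $\int_{|x|\ge16}1/h\le C/n$.

Let $g(x)=A_{h(x)/2}f_r(x)$, so that $g\le\min(C,1/h)$. For $s'\ge s$, we have $|A_{s'}f_r-A_sf_r|\le C(s'-s)/s'$. Together with (4), this gives

$$\int|g-f_r|\le C\delta\Lambda^{-1/8}+C/n,\qquad\int\sqrt{g/h}\le C\log n.$$

For $\mathbf r\in\mathcal P^d$, let $f_{\mathbf r}(x)=\prod_jf_{r_j}(x_j)$, and use the corresponding polynomial in each coordinate. The variance of $f_{n,\theta}(x)$ is at most $\mathbb Ef_{n,\theta}(x)/(n\tilde h(x))$. Hence

$$\mathcal O_{n,k}(f_{\mathbf r})\le C_d\Big(\delta\Lambda^{-1/8}+\frac{(\log n)^d}{\sqrt n}\Big)\le n^{-\gamma/100}\sqrt{\frac kn}.$$

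*The minimax bound.* Greedy selection gives a set $\mathcal W\subset\mathcal P^d$ of at least $2^{-d}|\mathcal P|^{d/2}$ vectors, any two of which differ in at least $d/2$ places. For two of them, put $Y_j=((v_{r_j}-v_{\bar r_j})/f_*)(Z_j)$, where the $Z_j$ are independent with density $f_*$. The $Y_j$ are independent, bounded and centered. Expanding the products and using the Marcinkiewicz–Zygmund and Jensen inequalities,

$$\int|f_{\mathbf r}-f_{\bar{\mathbf r}}|\ge\delta\,\mathbb E\Big|\sum_jY_j\Big|-C_d\delta^2\ge c\delta\Big(\sum_j(\mathbb E|Y_j|)^2\Big)^{1/2}-C_d\delta^2\ge c\delta\sqrt d.$$

The Kullback–Leibler divergence of a sample from $f_{\mathbf r}$ relative to a sample from $f_*^{\otimes d}$ is at most $Cnd\delta^2$. On the other hand, $\log|\mathcal W|\ge cdK\log\Lambda$. For small $c_2$, Fano's lemma bounds the minimax risk over $\mathcal W$ below by $c\delta\sqrt d$. A translation moves the supports to $[0,32]^d$. □

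## §3. A matching oracle inequality

We use the minimum distance method of Yatracos (1985) and Devroye and Lugosi (2001), with sign test functions as in Mahalanabis and Štefankovič (2008). The counting argument follows lemma 1 of Biau and Devroye. The gain comes from counting signs of polynomials directly instead of linearizing them.

Let $1\le m\le n/2$, let $g_\theta=f_{n-m,\theta}$, and let $\mu_m$ be the empirical measure of the last $m$ observations. To secure measurability we use rational coefficients only, which leaves the oracle risk unchanged by dominated convergence. Let $\mathcal S$ be the class of functions $\operatorname{sign}(g_\theta-g_{\theta'})$, and let $\Theta$ minimize

$$D(\theta)=\sup_{\varphi\in\mathcal S}\Big|\int\varphi g_\theta-\int\varphi\,d\mu_m\Big|$$

to within $1/n$.

**Theorem 2.** *There is a universal $C$ such that, for all $k,d,f$ and $1\le m\le n/2$,*

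$$\mathbb E\Big\{\int|f_{n-m,\Theta}-f|\Big\}\le3\Big(1+\frac{2m}{n-m}+8\sqrt{\frac mn}\Big)\mathcal O_{n,k}(f)+C\sqrt{\frac{(k+1)d\log n}m}.$$

**Proof.** Let $Z=\sup_{\mathcal S}|\int\varphi f-\int\varphi\,d\mu_m|$. For every $\theta$,

$$\int|g_\Theta-g_\theta|\le D(\Theta)+D(\theta)\le2\int|g_\theta-f|+2Z+\frac1n.$$

So the risk is at most $3\mathcal O_{n-m,k}(f)+2\mathbb EZ+1/n$. Devroye and Lugosi (2001, chapter 10) consider families of estimates $n^{-1}\sum_iK_\theta(x,X_i)$ with $\mathbb E|K_\theta(x,X_1)|<\infty$. They show that removing $m\le n/2$ observations multiplies the oracle risk by at most $1+2m/(n-m)+8\sqrt{m/n}$. It remains to bound $\mathbb EZ$.

Fix the first $n-m$ observations and points $y_1,\dots,y_m$. Put $p=(k+1)d$. We claim that the number $\mathbb S$ of vectors $(\varphi(y_i))_{i\le m}$ satisfies $\log\mathbb S\le Cp\log n$. Since $\mathbb S\le3^m$, we may assume $2p\le n$.

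By Warren (1968), in the form given by Goldberg and Jerrum (1995), $N$ real polynomials of degree at most $q$ in $v\le N$ variables have at most $(8eqN/v)^v$ sign vectors in $\{-1,0,1\}^N$. The numbers $N_i,N_i'$ of observations in the windows at $y_i$ for $\theta,\theta'$ are determined by the signs of at most $2dn^2$ affine functions of the $2p$ coefficients. This leaves at most $(8en^2)^{2p}$ possibilities.

Given these numbers, $\varphi(y_i)$ is the sign of $N_i\tilde h_{\theta'}(y_i)-N_i'\tilde h_\theta(y_i)$, a polynomial of degree at most $d$ in the coefficients. This gives at most $(8en)^{2p}$ vectors and proves the claim. Symmetrization now yields $\mathbb EZ\le C\sqrt{p\log n/m}$. □

Taking $m=\lfloor n/2\rfloor$ and using theorem 1, we obtain the order of the remainder.

**Corollary.** *There are universal $c,C>0$ such that, if $a\ge26$, $0<\gamma\le1/2$, $n\ge n_0(a,d,\gamma)$ and $n^\gamma\le k\le n^{1-\gamma}$, then*

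$$c\sqrt{\frac{\gamma kd\log n}n}\le\Delta_{n,k}(a)\le C\sqrt{\frac{kd\log n}n}.$$

## §4. A universal lower bound for fixed degree

**Theorem 3.** *There exist $c>0$ and $n_0$, functions of $k$ and $d$ only, such that for all $n\ge n_0$ and all densities $f$ on $\mathbb R^d$,*

$$\mathcal O_{n,k}(f)\ge c\,\frac{(\log n)^d}{\sqrt n}.$$

The theorem follows from four univariate lemmas. In them, $h$ is a positive polynomial of degree at most $k$, and constants depend only on $k$ unless indicated. Put

$$T(x,y)=\frac{1_{[|y-x|\le h(x)/2]}}{h(x)},\qquad Tu(x)=\int T(x,y)u(y)\,dy.$$

We write $\|\cdot\|$ for the $L_1$ norm and for the operator norm on $L_1$. The kernel $T$ defines a Markov chain $(\xi_t)$ with centered steps of variance $h(\xi_t)^2/12$. This walk is a classical tool for restricted mean value properties (Veech (1973)). A density with small bias is nearly harmonic for it. We will show that this forces the density to charge many small windows, which makes the variance large.

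For $D\ge1$, call $x$ *$D$-flat* if $|h'|\le1/D$ on $\{y:|y-x|\le Dh(x)/2\}$. On that interval, $h(x)/2\le h\le3h(x)/2$. Let $F_D$ be the set of $D$-flat points.

**Lemma 3.** *Let $h$ be nonconstant and $A\ge1$. There are at most $k$ intervals $I=[a-\ell,a+\ell]$, with union $W$, and concentric intervals $I^*\supset I$ of length at most $C_A\ell$, such that:*

*(a) $\int_{W^c}1/h\le C/A$;*

*(b) $h\le C_A\ell$ and $|(\sqrt h)'|\le C_A/\sqrt\ell$ on the concentric double of $I^*$;*

*(c) started in $I$, the chain stays in $I^*$ up to and including its first visit to $\{h\ge A\ell\}$;*

*(d) for some $\kappa=\kappa(k,A)>0$ and all $D\ge1$, every $x\in I^*$ with $h(x)\le\kappa\ell/D^2$ is $D$-flat.*

**Proof.** Write $h=|q|^2$ with $q$ a complex polynomial. For each local minimum $a$ of $h$, define $\ell$ by

$$\ell\max_{|x-a|\le\ell}|q'(x)|^2=A.$$

Let $t\ge\ell$, and let $J\subset[a-2t,a+2t]$ be an interval of length $t$. Scaling and the equivalence of norms on polynomials of bounded degree give

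$$\max_Jh\ge ct^2\max_I|q'|^2=cAt^2/\ell.\tag{5}$$

Call the union of the two intervals of monotonicity of $h$ adjacent to $a$ the valley of $a$. The valleys cover $\mathbb R$. For $x$ in the valley but outside $I$, (5) gives $h(x)\ge cA(x-a)^2/\ell$, so these points contribute at most $C/A$ to $\int1/h$. If $h(a)>A\ell$, the rest of the valley contributes at most $2/A$, and we discard $I$. This proves (a).

By (5) and Markov's inequality for polynomials, each of $[a+t,a+2t]$ and $[a-2t,a-t]$ contains an interval of length $c_0t$ on which $h\ge c_0t$, where $c_0=c_0(k)\le1$. Take $t=A\ell/c_0$ and $I^*=[a-2t,a+2t]$. A step from a point where $h<A\ell$ cannot cross either interval. This proves (c).

On a retained interval, $h\le4A\ell$ and $|q'|^2\le A/\ell$, so equivalence of norms gives (b). For small $\kappa$ and $x$ as in (d), (b) gives $h(y)\le4h(x)$ when $|y-x|\le Dh(x)/2$. Hence $|h'(y)|\le C_A\sqrt{h(x)/\ell}\le1/D$. □

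**Lemma 4.** *We have $\sup_y\int T(x,y)\,dx\le C$, and $\|T^N\|\le CN^3$ for $N\ge1$.*

**Proof.** Constant $h$ is trivial. Otherwise, apply lemma 3 with $A=1$. The set $W^c$ contributes at most $C$ to the first integral. Suppose that $x\in I$ and $T(x,y)>0$. Let $z$ be the point of $I$ nearest to $y$, and $r=|x-z|$. By (b),

$$2r\le h(x)\le2h(z)+Cr^2/\ell,\qquad h(z)\le h(x)+Cr\le Ch(x).$$

Thus either $h(x)\ge2r\ge c\ell$, or $r\le2h(z)$. Each case contributes at most $C$.

Now let $u$ be a density, $u_j=T^ju$, $m=\max_{j\le N}\|u_j\|$ and $D=2N$. Then $u_1\le1/h$, and $u_j\le m/h$ for $1\le j\le N$. From a point of $F_D$, each of the first $N$ steps $z\to y$ satisfies $|h(y)-h(z)|\le h(z)/(2D)$. Restricted to such steps, $T$ has norm at most $(2D+1)/(2D-1)\le1+1/N$. Therefore

$$\int_{F_D}u_j\le3,\qquad j\le N.$$

Apply lemma 3 with a general $A$, and start the chain at $x\in I\setminus F_D$. Stop the martingale $u_{j-t}(\xi_t)$ when $h(\xi_t)\ge A\ell$, or $\xi_t\in F_D$, or $t=j-1$. On $I^*\setminus F_D$ we have $h>\kappa\ell/D^2$. So an entry into $F_D$ at any given time contributes at most $3D^2/(\kappa\ell)$, and

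$$u_j(x)\le\frac m{A\ell}+\frac{(3N+1)D^2}{\kappa\ell}.$$

Integrating over $F_D$, $W^c$ and the sets $I\setminus F_D$ gives $m\le Cm/A+C_AN^3$. Take $A$ large. □

The next lemma extracts holding times from the chain, in the spirit of the ratio limit theorem of Kingman and Orey (1964).

**Lemma 5.** *For all $y$ and $N\ge1$, the function $u=T^N(\cdot,y)$ satisfies*

$$\|Tu-u\|\le CN^{-1/4}\|u\|+Ce^{-c\sqrt N}.$$

**Proof.** Take $W$ from lemma 3, with $A$ chosen below, or $W=\mathbb R$ if $h$ is constant. By (b), there is $\eta=\eta(k,A)\le1/4$ such that $h(y)/2\le h(z)\le2h(y)$ whenever $y\in W$ and $|z-y|\le\eta h(y)$. For these $z$, $T(z,y)\ge1/(2h(y))$.

If $T(x,y)>0$, then $h(x)\ge2\eta h(y)$, whether or not $|x-y|\le\eta h(y)$. So the window at $x$ contains an interval of length $\eta h(y)$ with endpoint $y$. With $\beta=\eta/2$, it follows that

$$R=T^2-\beta T1_W$$

is a positive operator. Here $1_W$ acts by multiplication.

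Multiplying the formal series $\sum_{N\ge0}z^NT^{N+1}$ on the right by $1-z\beta1_W-z^2R$ gives $T+zR$. Hence

$$\sum_{N\ge0}z^NT^{N+1}=(T+zR)\sum_{r\ge0}H(z^2RH)^r,\qquad H=1_{W^c}+\frac{1_W}{1-\beta z}.$$

Let $p_J$ be the negative binomial law with generating function $((1-\beta)/(1-\beta z))^J$. Its mean is at most $J$. Group the terms by the explicit power $s\in\{2r,2r+1\}$ of $z$ and by the number $J$ of factors $1_W$. This gives positive operators $U_{s,J}$, independent of $N$, with

$$T^{N+1}=\sum_{s\ge0}\ \sum_{0\le J\le s/2+1}p_J(N-s)\,U_{s,J}.\tag{6}$$

Some $i\le2J$ has $p_J(i)\ge1/(4J+2)$. So (6) and lemma 4 give $\|U_{s,J}\|\le C(s+1)^4$.

If $J\le s/4$, each term of $U_{s,J}$ has at least $s/4-1$ factors $1_{W^c}R$. By (a) and lemma 4, each such factor has norm at most $C/A$. Thus $\|U_{s,J}\|\le C^{s+1}A^{1-s/4}$, with $C$ independent of $A$. Fix $A$ so that this is $O(e^{-s})$.

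Now subtract (6) from the same identity for $N+1$. The terms with $s\le N/3$ have total norm $O(e^{-cN})$ by Chernoff's bound. So do those with $s>N/3$ and $J\le s/4$, by the choice of $A$. In the remaining terms, $N/12\le J\le N$. If $i=N-s$ is within $N^{3/4}$ of the mean of $p_J$, then

$$\frac{p_J(i+1)}{p_J(i)}=\frac{\beta(i+J)}{i+1}=1+O(N^{-1/4}).$$

Otherwise both probabilities are $O(e^{-c\sqrt N})$. By positivity, for $v\ge0$,

$$\|T^{N+2}v-T^{N+1}v\|\le CN^{-1/4}\|T^{N+1}v\|+Ce^{-c\sqrt N}\|v\|.$$

Take $v=T(\cdot,y)$ and shift the index. Small $N$ is covered by lemma 4. □

For $g\ge0$, define

$$V_M(g)=\int\min\big(Mg,\sqrt{g/h}\big).$$

This functional increases with $M$ and $g$, and is concave and $M$-Lipschitz on the positive cone of $L_1$.

**Lemma 6.** *If $u$ is a density and $\|Tu-u\|\le\epsilon\le\epsilon_0(k)$, with $\epsilon>0$, then $V_{1/\epsilon}(u)\ge c\log(1/\epsilon)$.*

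**Proof.** Put $g=Tu$ and $M=\epsilon^{-1/8}$. It suffices to show that $V_M(g)\ge c\log M$. We have

$$g\le1/h,\qquad|Tg-g|\le\epsilon/h,\qquad\Big|\int g-1\Big|\le\epsilon.$$

Let $\sqrt M\le D\le M$. We first prove a Harnack inequality:

$$g(y)\ge cg(x)-CD^2\epsilon/h(x)\qquad\text{if }x\in F_D,\ |y-x|\le Dh(x)/8.\tag{7}$$

Near $x$, the step density is at least $2/(3h(x))$ on $[-h(x)/4,h(x)/4]$. If $|z-x|\le h(x)$, it follows that $T^8(z,\cdot)\ge cT(x,\cdot)$, and so $g(z)\ge cg(x)-C\epsilon/h(x)$.

If $y>x+h(x)$, run the chain from $y$ until it leaves $(x+h(x),\,x+Dh(x)/4)$. The exit point lies to the right of $x$. By optional stopping, the exit is through the left end with probability at least $1/2$, and the expected duration is at most $CD^2$. A left exit lands within $h(x)$ of $x$, and each step changes the expectation of $g$ by at most $2\epsilon/h(x)$. This proves (7), the case $y<x-h(x)$ being symmetric.

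Integrating (7) in $y$ shows that $hg\le C/D$ on $F_D$. Hence $V_M(g)\ge c\sqrt D\int_{F_D}g$. If $\int_{F_D}g\ge D^{-1/4}$ for some $D$ in our range, we are done. This covers constant $h$. Assume from now on that $\int_{F_D}g<D^{-1/4}$ for all these $D$.

Apply lemma 3 and start the chain at $x\in I\setminus F_D$. Let $\tau$ be the first time at which $h(\xi_t)\ge A\ell$ or $h(\xi_t)\le\kappa\ell/D^2$. The stopped chain is a martingale in $I^*$, so

$$\mathbb E\sum_{t<\tau}h(\xi_t)^2\le C_A\ell^2.$$

Consequently $\mathbb E\tau\le C_AD^4$, and the expected number of $t<\tau$ with $h(\xi_t)>\kappa\ell$ is at most $C_A$. There are three ways to stop.

- If $h(\xi_\tau)\ge A\ell$, then $g(\xi_\tau)\le1/(A\ell)$.
- The chain may enter $\{h\le\kappa\ell/D^2\}$ from a point with $h>\kappa\ell$. By (d), such entries contribute at most $C_A\ell^{-1}\int_{F_D}g$ to $\mathbb Eg(\xi_\tau)$.
- It may enter from a point with $h\le\kappa\ell$. That point is $1$-flat, so $\xi_\tau$ belongs to

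$$\Gamma_{I,D}=\{z\in I^*:\kappa\ell/(2D^2)\le h(z)\le\kappa\ell/D^2\}.$$

Each step before $\tau$ changes the expectation of $g$ by at most $\epsilon D^2/(\kappa\ell)$. With $\sup\emptyset=0$, we get

$$g(x)\le\frac1{A\ell}+\sup_{\Gamma_{I,D}}g+\frac{C_A}\ell\big(D^{-1/4}+D^6\epsilon\big).$$

Integrate over the sets $I\setminus F_D$, and add the integrals over $W^c$ and $F_D$. Choosing first $A$ large and then $\epsilon_0$ small, we obtain

$$\sum_I\ell\sup_{\Gamma_{I,D}}g\ge\frac14.$$

So for each $D$ there are an interval $I$ and a point $x\in\Gamma_{I,D}$ with $g(x)\ge c/\ell$. By (7), $g\ge c/\ell$ on an interval of length at least $c\ell/D$, on which

$$\kappa\ell/(4D^2)\le h\le2\kappa\ell/D^2.$$

This interval contributes at least $c$ to $V_M(g)$. Let $D$ run through the powers of $4$ in $[\sqrt M,M]$. Intervals that come from the same $I$ are disjoint, so no point is counted more than $k$ times. Thus $V_M(g)\ge c\log M$. □

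**Proof of theorem 3.** Constants now depend on $k$ and $d$. Fix $\theta$, let $\mathbf T=T_1\otimes\dots\otimes T_d$, and define $V_M$ on $\mathbb R^d$ with $\tilde h$ in place of $h$. Let $\rho$ be the risk of $f_{n,\theta}$. We may assume that $\rho\le n^{-1/3}$. Since $\mathbb Ef_{n,\theta}=\mathbf Tf$,

$$\|\mathbf Tf-f\|\le\rho,\qquad\mathbb E\|f_{n,\theta}-\mathbf Tf\|\le2\rho.$$

The variable $n\tilde h(x)f_{n,\theta}(x)$ is binomial with success probability $p=\tilde h(x)\mathbf Tf(x)$. For $p\le1/2$, its mean absolute deviation is at least $c\min(np,\sqrt{np})$. On the set where $p>1/2$, the integral of $\sqrt{\mathbf Tf/\tilde h}$ is at most $\sqrt2\|\mathbf Tf\|\le3$. Hence

$$\rho\ge cn^{-1/2}\big(V_{\sqrt n}(\mathbf Tf)-3\big).\tag{8}$$

Put $N=\lfloor n^{1/(20d)}\rfloor$. By lemma 4 and telescoping, $\|\mathbf T^Nf-\mathbf Tf\|\le CN^{3d+1}n^{-1/3}$. Therefore

$$\|\mathbf T^Nf\|=1+o(1),\qquad V_{\sqrt n}(\mathbf Tf)\ge V_{N^d}(\mathbf T^Nf)-o(1),\tag{9}$$

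uniformly in $f$ and $\theta$. Now

$$\mathbf T^Nf(x)=\int\prod_{j=1}^dT_j^N(x_j,y_j)\,f(y)\,dy.$$

Let $w_j=\|T_j^N(\cdot,y_j)\|\le CN^3$. The points $y$ with some $w_j<N^{-3d}$ contribute mass at most $CN^{-3}$. For every other $y$, lemmas 5 and 6 show that each density $v_j=T_j^N(\cdot,y_j)/w_j$ has $V_N(v_j)\ge c\log N$. Hence

$$V_{N^d}(v_1\otimes\dots\otimes v_d)\ge\prod_jV_N(v_j)\ge c(\log N)^d.$$

For large $n$, $\mathbf T^Nf$ dominates one half of a probability mixture of such products. By concavity, $V_{N^d}(\mathbf T^Nf)\ge c(\log N)^d$. Combining this with (8) and (9) finishes the proof. □

## §5. Quadratic bandwidths and tuning without a remainder

The order in theorem 3 is exact for every $k\ge2$.

**Theorem 4.** *For each $d$ there is a bounded density $f$ on $\mathbb R^d$ such that $\mathcal O_{n,2}(f)\le C_d(\log n)^d/\sqrt n$ for all $n\ge2$.*

**Proof.** Let $T$ correspond to $h(x)=x^2$, $x\ne0$. Put

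$$\psi(x)=(1-|x|)_+,\qquad w(x)=\min(1,16/x^2).$$

For $|x|\le1$ the window does not contain the origin, and $\psi$ is convex on each half-line. Thus $T\psi\ge\psi$. Since $w\le1$ and $\int w=16$, we also have $Tw\le w$. So $T^t\psi$ increases to a fixed point of $T$ lying between $\psi$ and $w$. Normalizing gives a density $\varphi\le w$ with $T\varphi=\varphi$.

Take $f=\varphi^{\otimes d}$ and $h_j(x)=x^2+\zeta$. Then $\mathbf Tf\le w^{\otimes d}$, so by dominated convergence the integrated bias is at most $1/n$ for small $\zeta>0$. Bound $\mathbb E|f_{n,\theta}-\mathbf Tf|$ by $2\mathbf Tf$ where some $|x_j|\le1/n$, and by $\sqrt{\mathbf Tf/(n\tilde h)}$ elsewhere. The risk is at most

$$\frac{C_d}n+\frac1{\sqrt n}\Big(\int_{|x|>1/n}\frac{\sqrt{w(x)}}{|x|}\,dx\Big)^d\le C_d\frac{(\log n)^d}{\sqrt n}.\qquad\square$$

**Theorem 5.** *Fix $k$ and $d$, and select $\Theta$ as in section 3 with $m=\lfloor n/\sqrt{\log n}\rfloor$. Then*

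$$\sup_f\frac{\mathbb E\{\int|f_{n-m,\Theta}-f|\}}{\mathcal O_{n,k}(f)}\le3+O\big((\log n)^{-1/4}\big).$$

*In particular, $\Delta_{n,k}(a)\le0$ for every $a>3$ and all large $n$.*

**Proof.** The factor in theorem 2 is $3+O((\log n)^{-1/4})$, and the remainder is $O((\log n)^{3/4}/\sqrt n)$. Divide by $\mathcal O_{n,k}(f)$ and apply theorem 3. □

**Remark. Affine bandwidths.** For $k\ge1$, add to $\Omega_k$ the vectors whose components are all affine with slopes $|b_j|\le1$, the estimate being zero where some $h_j\le0$. This family contains the minimax optimal bandwidths of Biau and Devroye for block decreasing densities. All five theorems remain true.

In theorem 2, one also records the signs of the $h_j$ at the points $y_i$. For theorem 3, note that if $b_j\ne0$ and $h_j(y)>0$, then

$$\int T_j(x,y)\,dx=\frac1{b_j}\log\frac{2+b_j}{2-b_j}\ge1+\frac{b_j^2}{12}.$$

An integrated bias of at most $n^{-1/3}$ therefore forces $\|T_j\|\le1+2n^{-1/3}$ and $|b_j|\le Cn^{-1/6}$. All powers of $T_j$ used in the proof are then bounded, and all points of the half-line $\{h_j>0\}$ are $N$-flat. The argument for a constant bandwidth applies on that half-line.

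**Remark. On the assumptions.** Biau and Devroye formally require only $h_j(0)>0$, and leave open how positivity is enforced. Theorem 1 holds for every enlargement of $\Omega_k$, since enlarging it only lowers the oracle risk. Theorem 3 does not: if the estimate is set to zero where $h\le0$, then $h(x)=x(1-x)$ has risk at most $\pi/\sqrt n$ at the uniform density on $[0,1]$.

The densities of theorem 1 live on the positive orthant but are not block decreasing. We have not determined the optimal remainder for degrees that tend to infinity more slowly than every power of $n$.

## §6. References

G. Biau and L. Devroye, "On the risk of estimates for block decreasing densities," *Journal of Multivariate Analysis*, vol. 86, pp. 143–165, 2003.

L. Devroye and G. Lugosi, "Nonasymptotic universal smoothing factors, kernel complexity and Yatracos classes," *Annals of Statistics*, vol. 25, pp. 2626–2637, 1997.

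L. Devroye and G. Lugosi, "Variable kernel estimates: On the impossibility of tuning the parameters," in: *High-Dimensional Probability II*, pp. 405–424, 2000.

L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*, Springer-Verlag, New York, 2001.

L. Devroye and C. S. Penrod, "Distribution-free lower bounds in density estimation," *Annals of Statistics*, vol. 12, pp. 1250–1262, 1984.

F. Gao and J. A. Wellner, "Entropy estimate for high-dimensional monotonic functions," *Journal of Multivariate Analysis*, vol. 98, pp. 1751–1764, 2007.

P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, vol. 18, pp. 131–148, 1995.

M. L. Hazelton, "Bias annihilating bandwidths for kernel density estimation at a point," *Statistics and Probability Letters*, vol. 38, pp. 305–309, 1998.

A. K. H. Kim, G. Kur, and A. Guntuboyina, "Convergence rates for estimating multivariate scale mixtures of uniform densities," arXiv:2410.10251, 2024.

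J. F. C. Kingman and S. Orey, "Ratio limit theorems for Markov chains," *Proceedings of the American Mathematical Society*, vol. 15, pp. 907–910, 1964.

S. Mahalanabis and D. Štefankovič, "Density estimation in linear time," in: *Proceedings of the 21st Conference on Learning Theory*, 2008.

S. R. Sain and D. W. Scott, "Zero-bias locally adaptive density estimators," *Scandinavian Journal of Statistics*, vol. 29, pp. 441–460, 2002.

W. A. Veech, "A zero-one law for a class of random walks and a converse to Gauss' mean value theorem," *Annals of Mathematics*, vol. 97, pp. 189–216, 1973.

H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Transactions of the American Mathematical Society*, vol. 133, pp. 167–178, 1968.

Y. G. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Annals of Statistics*, vol. 13, pp. 768–774, 1985.
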